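# Tapwise Zero Attractors Asymptotically at Most Halve the Acquisition Time of the Small Step Size PNLMS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero attractor lets the proportionate normalized least mean square (PNLMS) algorithm suppress its inactive taps at a smaller cost in speed. We determine the largest possible benefit for memoryless tapwise attractors, with independent white regressors and in a small step size limit. At a normalized step size $c\le1/2$, the gain floor and the attractor are tuned to acquire a weak active tap as fast as possible, while the normalized mean square error of an inactive tap is held below $e^{-\ell}$. As $\ell/\ln(1/c)\to\infty$, the best speed-up over PNLMS is $2(1-c)/(1-c/2)+o(1)$. The zero attracting PNLMS (ZA-PNLMS) algorithm attains this limit exactly when $\limsup c\ell\le8$. When $c\ell\to\infty$, neither it nor its reweighted version gives any speed-up to leading order. An attractor proportional to the tap gain, with an explicit coefficient, attains the limit throughout.

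## I. Introduction

Echo paths and multipath channels often have long impulse responses in which only a few taps are active. The PNLMS algorithm [1] and its variants [2], [3] exploit this by giving larger step sizes to larger taps. A floor on the gains keeps the small taps adapting. The floor involves a compromise: lowering it quietens the inactive taps, but also delays every active tap that has to start from zero. A second way to exploit sparsity is to add a term that pulls the weights toward zero [4], [5]. Das and Chakraborty [6], [7] combined the two ideas in the ZA-PNLMS algorithm and its reweighted version, RZA-PNLMS, with the aim of improving both the late convergence and the steady state error.

Existing analyses treat one attractor at a time. They rely on a Gaussian model of the weights [8], [9] or on a slowly varying gain matrix [6], [10]. They do not tell us whether some other attractor would serve PNLMS much better.

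In this paper, we answer that question for memoryless tapwise attractors, with independent white regressors and in a small step size limit. Let $c\le 1/2$ be the normalized step size, and require the normalized mean square error of an inactive tap to be at most $e^{-\ell}$. Let $T$ be the normalized mean time in which a weak tap reaches half of its true value. The least possible $cT$ has the following leading terms when $\ell\gg\ln(1/c)$.

| Attractors allowed | Least $cT$ |
|---|---|
| None | $\ell/(1-c/2)$ |
| ZA, RZA, or all that are nonincreasing in the tap magnitude | $\max(\ell/2,\ \ell-4/c)/(1-c/2)$ |
| All | $\ell/(2(1-c))$ |

Each entry is proved by a lower bound and a matching design. The last is attained by using the plain $l_1$ penalty in place of the gain-weighted penalty of [6]. For fixed $c<1/2$, every asymptotically optimal attractor must agree with this one on a logarithmic average.

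The method has classical ingredients: diffusion limits of stochastic algorithms [11], and formulas for one-dimensional diffusions [12]. The proportionate gain gives an inactive tap a power law tail, by the mechanism known from Kesten's work [13], and a Gaussian model misses this tail. Potentials that minimize a passage time were studied under other constraints in [14]. The logarithmic form of our trade-off resembles that of quickest detection [15]. We know of no earlier bound for PNLMS that holds over all attractor shapes.

## II. Proposed Algorithm

Let $d(n)=\mathbf w_{opt}^T\mathbf x(n)+v(n)$ and $e(n)=d(n)-\mathbf w^T(n)\mathbf x(n)$. We consider $L$-tap filters of the form

$$
w_j(n+1)=w_j(n)+\frac{\mu g_j(n)x_j(n)e(n)}{\mathbf x^T(n)\mathbf G(n)\mathbf x(n)+\delta_P}-F_j(n). \tag{1}
$$

Here $\mathbf G=\mathrm{diag}(g_j)$ is the PNLMS gain matrix,

$$
g_j=\frac{\gamma_j}{\sum_l\gamma_l},\qquad \gamma_j=\max\{\rho_g\max(\delta,\|\mathbf w\|_\infty),\ |w_j|\},
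$$

with $\delta,\delta_P>0$. The choice $F_j=0$ gives PNLMS. The choices $\rho\,\mathrm{sgn}(w_j)$ and $\rho\,\mathrm{sgn}(w_j)/(1+|w_j|/w_c)$, with $w_c>0$, give ZA-PNLMS and RZA-PNLMS.

In [6], the ZA term comes from adding the penalty $\|\mathbf G^{-1}\mathbf w\|_1$ to the PNLMS cost. The weight $\mathbf G^{-1}$ cancels the gain in the resulting attractor. With the plain penalty $\|\mathbf w\|_1$, the same simplifications leave the gain in place:

$$
F_j(n)=\rho_*\,g_j(n)\,\mathrm{sgn}(w_j(n)),\qquad \rho_*=\frac{\mu^2\beta\sigma_v^2}{2\|\mathbf h\|_1}. \tag{2}
$$

Here $\sigma_v^2$ is the noise variance, $\mathbf h$ is the strong part of the system, and $\beta$ is an input constant defined below. Sparsity penalties have been combined with proportionate metrics before [16], [17], and we claim no novelty for the form of (2). Our contribution here is the coefficient $\rho_*$ and its optimality. The coefficient does not involve the size of the weak taps.

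## III. Performance Analysis of Zero Attracting PNLMS Algorithms

### A. The Small Step Size Setting

The regressors $\mathbf x(n)$ are i.i.d., so the independence assumption used in [6] holds exactly. Their entries are i.i.d., symmetric and of unit variance. The noise is i.i.d. and independent of the input, with zero mean and variance $\sigma_v^2>0$. All moments are finite. Colored input and the shift structure of a delay line are not covered.

The length $L$ is fixed, and

$$
\mathbf w_{opt}=\mathbf h+\epsilon\boldsymbol\theta,\qquad \mathbf h\ne\mathbf 0,\quad \theta_j\in\{0,\pm1\},\quad h_j\theta_j=0 .
$$

Tap $j$ is *strong* if $h_j\neq0$, *weak* if $\theta_j\ne0$, and *inactive* otherwise. Put

$$
q=\delta_P+\sum_j\frac{|h_j|x_j^2}{\|\mathbf h\|_1},\quad \alpha=E(q^{-1}),\quad \beta=E(q^{-2}),\quad \sigma^2=\frac{\beta\sigma_v^2}{\alpha^2},\quad \Delta=\frac{\epsilon^2}{\sigma^2}.
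$$

We let $\epsilon\to0$ with

$$
\mu=\frac{c\,\epsilon\|\mathbf h\|_1}{\alpha\sigma^2},\qquad \rho_g=\frac{r\epsilon}{\max(\delta,\|\mathbf h\|_\infty)},\qquad F_j=\epsilon\Delta\, f(w_j/\epsilon). \tag{3}
$$

The normalized step size $c\in(0,1/2]$, the floor $r\in(0,1/2]$ and the shape $f$ are held fixed in this limit. All optimization is done afterwards.

Write $\Gamma(z)=c\max(r,|z|)$. An *attractor* is any odd function $f$, continuous except at finitely many points, for which $f/\Gamma$ is nonnegative and bounded on $(0,\infty)$. ZA-PNLMS corresponds to $f_\lambda=\lambda cr\,\mathrm{sgn}$ with $\lambda\ge0$. We will see that (2) corresponds to $f_*=\frac c2\Gamma\,\mathrm{sgn}$.

Fix a tap $i$ with $h_i=0$, and put $z(n)=w_i(n)/\epsilon$ and $\theta=\theta_i$. By symmetry we may take $\theta\in\{0,1\}$. Starting from $\mathbf w(0)=\mathbf h$, define

$$
V_\theta=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1n\sum_{k<n}E(z(k)-\theta)^2,\qquad T=\lim_{\epsilon\to0}\Delta\,E\tau ,
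$$

where $\tau=\min\{n:z(n)\ge1/2\}$ for $\theta=1$. Thus $V_0$ is the steady state error of an inactive tap. The *acquisition time* $T$ measures the late stage of convergence, when the strong taps have already been found.

### B. A Transform Domain Model

The variable $y=\int_0^z dt/\Gamma(t)$ makes the gradient noise additive. Its inverse $z=W(y)$ is odd, with

$$
W(y)=cry\quad(0\le y\le1/c),\qquad W(y)=re^{cy-1}\quad(y\ge1/c).
$$

Define $U$ by $W(U)=1/2$, and put $S=cU=1+\ln(1/(2r))$. Then $U\ge1/c\ge2$, and

$$
W(y)\le\tfrac12e^{cy-S}\quad(y\ge0), \tag{4}
$$

with equality for $y\ge1/c$. Let $\phi$ be the odd function given for $y>0$ by

$$
\phi(y)=W(y)+\tfrac c2\mathbf 1_{\{y>1/c\}}+p(y),\qquad p(y)=\frac{f(W(y))}{\Gamma(W(y))}\ge0. \tag{5}
$$

Let $m$ be the probability density proportional to $\exp(-2\int_0^y\phi)$. It is even, and decreasing on $[0,\infty)$. Finally, put

$$
Q(y)=\int_{-\infty}^ye^{2t}m(t)\,dt,\qquad
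\Lambda(y)=\frac{2Q(y)}{Q'(y)}=2\int_0^\infty \exp\Big(-2\int_{y-t}^y(1-\phi)\Big)dt. \tag{6}
$$

**Proposition 1.** *For the recursion (1), (3) and every attractor, the limits $V_\theta$ and $T$ exist, and*

$$
V_\theta=\frac{\int(W-\theta)^2e^{2\theta y}m\,dy}{\int e^{2\theta y}m\,dy},\qquad T=\int_0^U\Lambda\,dy. \tag{7}
$$

*The same holds for the attractor (2), with $f=f_*$.*

*Proof.* In this proof, constants $C$ and terms $o(\cdot)$ are uniform in time and in the state, and $\epsilon$ is small. Let $E_n$ denote expectation given the past, and let $\mathcal DX=E_nX(n+1)-X(n)$. Put $\tilde{\mathbf w}=\mathbf w_{opt}-\mathbf w$, $H=1+\|\tilde{\mathbf w}\|$ and $a_j=\mu g_j$.

*Step 1: control of the whole filter.* Since $\sum_l\gamma_l\le L\max(\delta,\|\mathbf w\|_\infty)$,

$$
C^{-1}\epsilon\max(\epsilon,|w_j|/H)\le a_j\le C\epsilon .
$$

Hence $|F_j|\le C\epsilon Ha_j$, for both (2) and (3). Let $\xi_j$ be the increment of $w_j$. Symmetry of the input removes the cross terms from its mean, so

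$$
E_n\xi_j=a_j\alpha_j\tilde w_j-F_j,\qquad E_n|\xi_j|^k\le C(a_jH)^k\quad(k\le40),
$$

where $\alpha_j=E_n[x_j^2/(\mathbf x^T\mathbf G\mathbf x+\delta_P)]\ge1/C$. For $k\ge2$ we have $a_j^k\le Ca_j\epsilon^{k/2}$. The binomial theorem and Young's inequality therefore give

$$
\begin{aligned}
\mathcal D\tilde w_j^{40}&\le-40a_j\alpha_j\tilde w_j^{40}+Ca_j\sum_{k=1}^{40}(\sqrt\epsilon H)^k|\tilde w_j|^{40-k}\\
&\le-20a_j\alpha_j\tilde w_j^{40}+C\epsilon^{21}H^{40}.
\end{aligned}
$$

Put $\Omega=\epsilon^{-18}\sum_j\tilde w_j^{40}$. Summing over $j$ and using $H^{40}\le C(1+\epsilon^{18}\Omega)$, we obtain

$$
\mathcal D\Omega\le-\epsilon^2\Omega/C+C\epsilon^3. \tag{8}
$$

*Step 2: one step of tap $i$.* Put $\zeta=\xi_i/\epsilon$, $N=1+|z|^5+\Omega$ and

$$
\mathcal L\psi=[\Gamma(z)(\theta-z)-f(z)]\psi'+\tfrac12\Gamma(z)^2\psi''.
$$

Let $\psi$ be $\psi_0$ or $z^4+\psi_0$, where $\psi_0$ is bounded and has three bounded derivatives. We claim that

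$$
|\mathcal D\psi(z)-\Delta\mathcal L\psi(z)|+E_n\zeta^4\le o(\Delta)N. \tag{9}
$$

On the set $\|\tilde{\mathbf w}\|\le\epsilon^{1/4}$, we have uniformly $g_j\to|h_j|/\|\mathbf h\|_1$ and $a_i\alpha_i=\Delta\Gamma(z)(1+o(1))$. Also $F_i=\epsilon\Delta f(z)(1+o(1))$. For (2), this holds with $f=f_*$ because $\rho_*=c\epsilon\mu\alpha/2$. Consequently,

$$
\begin{gathered}
E_n\zeta=\Delta[\Gamma(z)(\theta-z)-f(z)]+o(\Delta)(1+z^2),\\
E_n\zeta^2=\Delta\Gamma(z)^2(1+o(1)),\qquad E_n|\zeta|^k\le C(\epsilon\Gamma(z))^k\quad(k=3,4).
\end{gathered}
$$

The remainder in the second order Taylor formula for $\psi$ is at most $C(1+|z|+|\zeta|)|\zeta|^3$, which proves (9) on this set.

Off this set, $|z|\le CH/\epsilon$ and $H\le2\epsilon^{-1/4}\|\tilde{\mathbf w}\|$. The left side of (9) is then at most

$$
C(H/\epsilon)^5\le C\epsilon^{-5}(\epsilon^{-1/4}\|\tilde{\mathbf w}\|)^{40}\le C\epsilon^3\Omega .
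$$

*Step 3: occupation measures.* We have $\mathcal Lz^4\le C-|z|^5/C$. By (8) and (9), $\mathcal D(z^4+\Omega)\le\Delta(C-N/C)$. Thus the long run average of $EN$ is bounded uniformly in $\epsilon$.

For each $\epsilon$, choose a horizon $n_\epsilon\ge\epsilon^{-3}$ at which the average of $EN$ is at most $C$ and the average of $E(z-\theta)^2$ is within $\epsilon$ of its upper limit. Let $\nu_\epsilon$ be the law of $z$ averaged over that horizon. Summing (9) gives, for smooth $\psi$ with compactly supported derivative,

$$
\int\mathcal L\psi\,d\nu_\epsilon\to0. \tag{10}
$$

For the acquisition time, let $\theta=1$. For large $A$ we have $\mathcal L(-e^{Az})\le-e^{Az}$ on $z\le1/2$. Take $\psi_0=-Be^{Az}$ on $z\le1$, extended smoothly and boundedly. For large $B$, (8) and (9) give $\mathcal D(z^4+\psi_0+\Omega)\le-\Delta N/C$ before time $\tau$. This function is bounded below and has bounded initial value, so

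$$
\Delta E\sum_{n<\tau}N(n)\le C .
$$

By (9), $E(z(\tau)-1/2)^4\le E\sum_{n<\tau}E_n\zeta^4\to0$. In this case let $\nu_\epsilon(\cdot)=\Delta\sum_nP(n<\tau,\ z(n)\in\cdot)$, whose mass is $\Delta E\tau$. Optional stopping gives

$$
\int\mathcal L\psi\,d\nu_\epsilon\to\psi(1/2)-\psi(0). \tag{11}
$$

*Step 4: the limit.* In both cases $\int(1+|z|^5)d\nu_\epsilon\le C$. So every sequence has a weakly convergent subsequence along which masses and second moments converge. Let $\nu$ be its limit.

Take $\psi'(z)=\eta\chi((z-z_0)/\eta)$, with $\chi$ smooth, compactly supported and $\chi'(0)=1$. Then (10) or (11) yields $|\int\Gamma^2\psi''d\nu|\le C\eta$. Letting $\eta\to0$ shows that $\nu\{z_0\}=0$. We may therefore pass to the limit in (10) and (11), despite the discontinuities of $f$. In the sense of distributions,

$$
\tfrac12(\Gamma^2\nu)'=[\Gamma(z)(\theta-z)-f(z)]\nu-\iota\mathbf 1_{[0,1/2]},
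$$

where $\iota=0$ for (10) and $\iota=1$ for (11). This equation shows first that $\Gamma^2\nu$ is a function of locally bounded variation, and then that it is locally absolutely continuous. In the variable $y$, the density $u$ of $\nu$ solves

$$
\tfrac12u'=(\theta-\phi)u-\iota\mathbf 1_{[0,U]} .
$$

For $\iota=0$, $u$ is the probability density proportional to $e^{2\theta y}m$. For $\iota=1$, $u$ vanishes beyond $U$, so $u(t)=2Q'(t)\int_{\max(t,0)}^U dy/Q'(y)$ for $t\le U$. Its mass is $\int_0^U\Lambda$. The limits are unique, which proves (7). ∎

### C. Bounds on the Acquisition Time and the Gain Floor

From here on, $C$ and the constants in $O(\cdot)$ are absolute. We take $\ell\ge2$ and write $R=\ln(\ell/c)$, so that $R>1$.

**Lemma 1.** *For every attractor and every $k>0$,*

$$
Q(0)\ge c/30,\qquad Q(U)\le\min\{e^2+2V_0e^{2U},\ 4e^{(2-c)U}\}, \tag{12}
$$

$$
k^2T=2kU-\frac12\ln\frac{Q(U)}{Q(0)}+\int_0^U\frac{(k\Lambda-1)^2}{\Lambda}\,dy, \tag{13}
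$$

$$
m(y)\ge\frac{Q(y)e^{-2y}}{4T}\ge\frac{c\,e^{-2y}}{120\,T}\qquad(0\le y\le U-1). \tag{14}
$$

*Proof.* By (5), $m(y)\le m(1/c)e^{1-cy}$ for $y\ge1/c$. Hence $\int_{1/c}^\infty m\le m(1/c)/c\le\int_0^{1/c}m$, and the last integral is at least $1/4$. Monotonicity gives $\int_0^1m\ge c/4$, so $Q(0)\ge e^{-2}c/4\ge c/30$.

The same tail bound and $m(1/c)\le c/2$ give $Q(U)\le e^{2/c}+e^{(2-c)U}\le4e^{(2-c)U}$. For $y\ge1$ we have $W'/W\le1$, so $e^{2y}\le4e^{2U}W(y)^2$ on $[1,U]$. Integrating against $m$ and adding $Q(1)\le e^2$ gives the remaining bound in (12).

Identity (13) follows by expanding the square, since $1/\Lambda=\frac12(\ln Q)'$. For (14), note that $T\ge\int_y^{y+1}\Lambda\ge2Q(y)e^{-2y-2}/m(y)$. ∎

The next lemma shows how low the floor must be.

**Lemma 2.** *Suppose that $V_0\le e^{-\ell}$ and $T\le2\ell/c$. Then:*

1. *$S\ge\ell/2-O(R)$ for every attractor.*
2. *$S\ge\ell-O(R)$ if $f=0$.*
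3. *$S\ge\ell-4/c-O(R)$ if $f$ is nonincreasing on $(0,\infty)$.*

*Proof.* By (14), $m(1)\ge e^{-O(R)}$. Also $V_0\ge2m(1)\int_0^1(cry)^2dy$ and $r=\frac12e^{1-S}$. This proves part 1.

If $S<2+\ln(1/c)$, part 1 gives $\ell=O(R)$, and parts 2 and 3 are trivial. Assume the contrary, and consider the interval

$$
S-\ln(1/c)-1\le cy\le S-\ln(1/c),
$$

which lies in $[1/c,U]$. On it, (4) gives $W(y)\ge c/(2e)$ and $2\int_0^yW\le1$. Thus $m(y)\ge m(1)\exp(-S-2\int_1^Up)$ there. Integrating $W^2m$ over this interval yields

$$
S\ge\ell-2\int_1^Up-O(R). \tag{15}
$$

This proves part 2.

For part 3, apply (14) at $y=1/c\le U-1$, and use $m(1)\le1/2$:

$$
\int_1^{1/c}p\le\frac12\ln\frac{m(1)}{m(1/c)}\le\frac1c+O(R).
$$

Since $p$ is nonincreasing, it follows that $p(1/c)\le1+O(cR)$. Beyond $1/c$, the gain grows exponentially while $f$ does not increase, so $p(y)\le p(1/c)e^{1-cy}$. Hence $\int_{1/c}^Up\le1/c+O(R)$. Substituting both integrals in (15) completes the proof. ∎

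We now bound the performance of the specific algorithms.

**Lemma 3.** *For $f=f_*$,*

$$
V_0\le C(U+1)e^{-2S},\qquad cT\le\frac S{1-c}+C. \tag{16}
$$

*For $f=f_\lambda$ with $0\le\lambda<1$,*

$$
V_0\le C\big(c^{-2}e^{-2S}+e^{-S-4\lambda/c}\big). \tag{17}
$$

*If in addition $\lambda=0$, or if $c\le1/4$, $r\le c/4$ and $\lambda\le1-\sqrt c$, then*

$$
cT\le\frac S{1-c/2}+\frac C{1-\lambda}. \tag{18}
$$

*Proof.* For $f_*$ we have $p=c/2$, and for $f_\lambda$ we have $p=\lambda\min(1,e^{1-cy})$. In both cases $\phi\le2$ on $[0,1]$, so $m(0)\le C$. Write $K(y)=\exp(-2\int_0^yW)$.

For $f_*$, (4) gives $W^2m\le Ce^{-2S}K$ on $y\ge0$. Since $W\ge1/2$ beyond $U$, we have $\int_0^\infty K\le U+1$. This proves the first bound in (16).

For $f_\lambda$, the region $c|y|\le1+\ln(1/c)$ contributes at most $(r/c)^2$ to $V_0$. For larger $y$,

$$
2\int_0^yp=\frac{2\lambda}{c}(2-e^{1-cy})\ge\frac{4\lambda}{c}-2 .
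$$

There, (4) gives $W^2m\le Ce^{-S-4\lambda/c}WK$. As $\int_0^\infty WK=1/2$, (17) follows.

For the times, (6) gives $\Lambda'=2-2(1-\phi)\Lambda$ almost everywhere. Also $\Lambda(0)\le1$, because $\phi\le0$ on the negative axis. Hence $\int_0^U(1-\phi)\Lambda\le U+\frac12$. Put $\phi_0=c$ for $f_*$ and $\phi_0=c/2$ for $f_\lambda$. In both cases $\int_0^U(\phi-\phi_0)_+\le3/c$, so

$$
(1-\phi_0)\,cT\le S+1+3\sup_{[0,U]}\Lambda .
$$

It remains to bound $\Lambda$ from (6). For $f_*$ and for $f=0$, we have $\phi\le c+W$ on $[0,U]$. If $c\le1/4$, this gives $\Lambda\le4$. If $c>1/4$, then $2\int_0^UW\le4$, and so $\Lambda\le2e^4$.

In the remaining case, $\phi\le r+\lambda$ on $[0,1/c]$, and $\phi$ is convex on $(1/c,U]$. On $[0,U]$ we therefore have

$$
\phi\le\max\{r+\tfrac c2+\lambda,\ \tfrac12+\tfrac c2+2r\}\le1-\tfrac14(1-\lambda).
$$

Thus $\Lambda\le4/(1-\lambda)$. ∎

### D. The Least Acquisition Time

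For a class of attractors, consider the infimum of $T$ over that class and over $r\in(0,1/2]$, subject to $V_0\le e^{-\ell}$. We denote it by:

- $T_{\rm P}$ for $f=0$;
- $T_{\rm ZA}$ for the attractors $f_\lambda$, $\lambda\ge0$;
- $T_\downarrow$ for all attractors that are nonincreasing on $(0,\infty)$, which include the ZA, RZA and $l_0$ attractors of [4]–[6];
- $T_{\rm all}$ for all attractors.

By Proposition 1, these quantities depend only on $c$ and $\ell$. For example, with $L_0$ inactive taps, $\ell=\ln L_0$ requires their total error to be at most the energy of one weak tap.

**Theorem 1.** *In the setting of Section III-A, uniformly for $0<c\le1/2$ and $\ell\ge2$,*

$$
cT_{\rm all}=\frac{\ell}{2(1-c)}+O\Big(\ln\frac\ell c\Big),\qquad cT_{\rm P}=\frac{\ell}{1-c/2}+O\Big(\ln\frac\ell c\Big).
$$

*The first value is attained, within the stated remainder, by the attractor (2) with a suitable floor.*

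*Proof.* For the lower bounds, take a design with $V_0\le e^{-\ell}$. We may assume that $T\le2\ell/c$, since otherwise there is nothing to prove.

By Lemma 2, $U\ge S\ge\ell/2-O(R)$. Hence (12) gives $\frac12\ln(Q(U)/Q(0))\le U-\ell/2+O(R)$. Apply (13) with $k=1-c$, and call its last integral $I\ge0$. Multiplying by $c$, we obtain

$$
(1-c)^2\,cT\ge(1-2c)S+\frac{c\ell}2+cI-O(R). \tag{19}
$$

Since $1-2c\ge0$, Lemma 2 bounds the right side below by $(1-c)\ell/2-O(R)$. This is the lower bound for $T_{\rm all}$.

Next apply (13) with $k=1-c/2$ and the other bound on $Q(U)$. For every attractor, this gives

$$
cT\ge\frac S{1-c/2}-O(R). \tag{20}
$$

Part 2 of Lemma 2 now gives the lower bound for $T_{\rm P}$.

For the upper bounds, use $f_*$ with $S=\ell/2+C_1R$, and $f=0$ with $S=\ell+C_1R$. For a large absolute constant $C_1$, Lemma 3 gives $V_0\le e^{-\ell}$ and the stated times. ∎

**Theorem 2.** *Under the same conditions, both $cT_{\rm ZA}$ and $cT_\downarrow$ equal*

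$$
\frac{\max(\ell/2,\ \ell-4/c)}{1-c/2}+O\Big(\sqrt\ell+\ln\frac1c\Big).
$$

*Proof.* Clearly $T_\downarrow\le T_{\rm ZA}$. For the lower bound on $T_\downarrow$, we may again assume $T\le2\ell/c$, and then combine (20) with parts 1 and 3 of Lemma 2.

For the upper bound on $T_{\rm ZA}$ when $c>1/4$, take $\lambda=0$ and use Theorem 1, since $4/c<16$. When $c\le1/4$, take

$$
\lambda=1-\max(\sqrt c,\ell^{-1/2})\ge\tfrac14,\qquad S=\max(\ell/2,\ \ell-4\lambda/c)+C_1R .
$$

For large $C_1$, we have $r\le c/4$, and (17) gives $V_0\le e^{-\ell}$. The last term of (18) is $O(\sqrt\ell)$.

It remains to replace $\lambda$ by $1$ in $S$. If $c\ell\le1$, the maximum equals $\ell/2$ for both values. If $c\ell>1$, it changes by at most $4(1-\lambda)/c=4/\sqrt c\le4\sqrt\ell$. ∎

**Corollary 1.** *Let $c\le1/2$ and $\ell$ vary so that $\ell/\ln(1/c)\to\infty$ and $c\ell\to x\in[0,\infty]$. Then*

$$
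\frac{T_{\rm P}}{T_{\rm all}}=\frac{2(1-c)}{1-c/2}+o(1),\qquad
\frac{T_{\rm P}}{T_{\rm ZA}},\ \frac{T_{\rm P}}{T_\downarrow}\ \to\
\begin{cases}2,&x\le8,\\ x/(x-4),&8<x<\infty,\\ 1,&x=\infty.\end{cases}
$$

*In particular, $T_{\rm ZA}/T_{\rm all}\to1$ if and only if $x\le8$.*

*Proof.* All remainders in Theorems 1 and 2 are $o(\ell)$, which gives the ratios. If $x<\infty$, then $c\to0$ and the first ratio tends to $2$. In every case it is at least $4/3-o(1)$. ∎

The two terms of (17) explain the threshold. Apart from powers of $c$, fluctuations near the floor contribute $r^2$ to $V_0$. Rare excursions, amplified by the proportionate gain, contribute $r$. The ZA pull must be weak enough to let an active tap leave zero, and it fades relative to the gain once the tap passes the floor. It therefore suppresses the excursions only by about $e^{-4/c}$. This is enough as long as $e^{-4/c}\le r\approx e^{-\ell/2}$, that is, $c\ell\le8$.

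The attractor (2) keeps acting above the floor. The next corollary shows that, for fixed $c$, this behavior and its strength are forced.

**Corollary 2.** *Fix $c<1/2$ and let $\ell\to\infty$. Suppose that a family of designs has $V_0\le e^{-\ell}$ and $T/T_{\rm all}\to1$. Then $\ln(1/r)=\ell/2+o(\ell)$ and, uniformly for $r\le z_1\le z_2\le1/4$,*

$$
\int_{z_1}^{z_2}\frac{f(z)}{z}\,\frac{dz}z=\frac{c^2}2\ln\frac{z_2}{z_1}+o(\ell).
$$

*Proof.* Put $k=1-c$. By (19) and Theorem 1, $(1-2c)(S-\ell/2)+cI\le o(\ell)$. With Lemma 2, this gives $S=\ell/2+o(\ell)$ and $I=o(\ell)$. By the Cauchy–Schwarz inequality and (12),

$$
\int_0^U\Big|k-\frac1\Lambda\Big|\le\Big(I\int_0^U\frac1\Lambda\Big)^{1/2}=o(\ell).
$$

Hence $\ln Q(y)=2ky+o(\ell)$ uniformly on $[0,U]$. On $[1,U-1]$ we have both (14) and $Q(y)\ge e^{2y-2}m(y)$, so $\ln m(y)=-2cy+o(\ell)$ there. Comparison with (5), using $\int_0^UW\le1/(2c)$, gives $\int_1^yp=cy/2+o(\ell)$. Finally, $p\,dy=f(z)\,dz/(cz)^2$ above the floor, and $W(U-1)\ge1/4$. ∎

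The comparison above is at equal step size. We also record how accurately the weak tap is identified once it has been acquired.

**Corollary 3.** *Fix $c\le1/2$ and let $r\to0$. Then $V_1\to c/2$ for $f_\lambda$ with $0\le\lambda<1$, and $V_1\to c(1+c)/2$ for $f_*$.*

*Proof.* The region $y\le1/c$ contributes at most $e^{2/c}(1+V_0)$ to $\int(1+W^2)e^{2y}m$, and this is bounded by Lemma 3. On $[0,U]$, $m(y)e^{2cy}$ is bounded below by a positive function of $c$, so $Q(U)\to\infty$. That region is therefore negligible in (7).

On $z>r$, the stationary density of $z$ is proportional to

$$
z^{2(1-\phi_0)/c-1}e^{-2z/c}\,e^{2\lambda r/(cz)},
$$

with $\phi_0$ as in Lemma 3, and with $\lambda=0$ for $f_*$. The last factor is bounded and tends to $1$. Dominated convergence gives a gamma law with mean $1-\phi_0$ and variance $c(1-\phi_0)/2$, together with convergence of second moments. Thus $V_1\to\phi_0^2+c(1-\phi_0)/2$. ∎

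The attractor (2) therefore raises the error of the weak tap by the factor $1+c$. The range $c\le1/2$ is the range in which PNLMS with a vanishing floor identifies that tap with a root mean square error of at most half its size.

## IV. Numerical Illustration

The following speed-ups over PNLMS are evaluated from Corollary 1. They are limiting values, not simulation results.

| Regime | ZA-PNLMS, or best nonincreasing attractor | Attractor (2), or best attractor |
|---|---|---|
| $c\ell\to x\le8$ | 2 | 2 |
| $c\ell\to12$ | 1.5 | 2 |
| $c\ell\to40$ | 1.11 | 2 |
| $c=0.1$, $\ell\to\infty$ | 1 | 1.89 |
| $c=0.5$, $\ell\to\infty$ | 1 | 1.33 |

For binary input and negligible $\delta_P$, (3) gives $c=\mu\sigma_v^2/(\epsilon\|\mathbf h\|_1)$. The condition $c\ell\le8$ then reads

$$
\epsilon\ge\frac{\mu\sigma_v^2\,\ell}{8\|\mathbf h\|_1}.
$$

In the asymptotic regime of Corollary 1, no attractor of our class improves on a well-tuned ZA-PNLMS for weak taps above this size. For smaller taps with $c\le1/2$, reweighting does not help to leading order, whereas (2) recovers the full possible gain. When $\ell$ is only comparable to $\ln(1/c)$, the remainders in Theorems 1 and 2 matter, and speed-ups above two are not excluded.
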